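# The Power of a Coin Toss: CountSketch Accuracy from Counters Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Counter algorithms such as Misra–Gries and SpaceSaving store a few elements and compare arrivals against them. Their error scales with the $\ell_1$ norm of the frequencies, while that of the hash-based CountSketch scales with the $\ell_2$ norm. Schmierer and Bercea recently found that adding a coin toss to SpaceSaving makes it competitive, in experiments, with sketches that have a perfect heavy-hitter oracle. We ask how much accuracy coin tosses can buy a counter algorithm when the stream order is arbitrary. Their algorithm turns out to have no $\ell_2$ guarantee. We give one that does: *LeaseCount* uses $O(B+\log^2N)$ words on streams of length $N$, never overestimates, and attains the tail error of a CountSketch with $B$ counters. For $B\ge\log^2N$ it is optimal on every frequency vector, up to constant factors, among counter algorithms that never overestimate. It also improves on known hash-based methods for insertion-only streams. It performs $(1+\varepsilon)$-approximate $\ell_2/\ell_2$ sparse recovery in $O(k/\varepsilon+\log^2N)$ words, and it tracks $\ell_2$ heavy hitters against an adaptive adversary in $O(\varepsilon^{-2}\log(1/\varepsilon)+\log^2N)$ words.

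## 1 Introduction

Two families of algorithms dominate frequency estimation. Counter algorithms [15, 16] keep a short list of elements with their counts. They name the heavy hitters explicitly and can certify lower bounds on their frequencies. With $B$ counters, their error on a frequency vector $f$ is at most $\|f\|_1/B$. CountSketch [9] instead hashes all elements into shared counters and has error $O(\|f\|_2/\sqrt B)$. On data with a long tail, the second bound can be polynomially smaller.

Schmierer and Bercea [18] recently blurred this distinction. Their algorithm SpaceR is SpaceSaving with one change: an untracked element is admitted only with probability $p$. In their experiments it is as accurate as learning-augmented sketches [1, 12] that know the most frequent elements in advance. They leave its analysis open.

**The limits of counters.** Their experiments suggest a question about the whole family.

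> Given a frequency vector and a number of counters, what is the smallest error that a randomized counter algorithm can guarantee in every stream order?

We show that the answer is governed by a single number, the *noise level*

$$\Delta_B(f)=\inf\Big\{\Delta>0:\ \sum_i\min\big(1,f_i^2/\Delta^2\big)\le B\Big\}.$$

It is at most the tail error bound of CountSketch.

**Our contributions.**

- We show that SpaceR has no $\ell_2$ guarantee for any $p$. With the proposed $p$, its weighted error on a Zipfian stream can be $\Omega(\sqrt B)$ times that of the learned algorithms.

- We introduce LeaseCount, a counter algorithm with $O(B+\log^2N)$ words. It never overestimates, and its error on each element $x$ is $O(\min(f_x,\Delta_B(f)))$ in expectation. With $O(B\log B+\log^2N)$ words, the bound holds for all elements at all times, even against an adaptive adversary.

- We deduce that $O(k/\varepsilon+\log^2N)$ words match the squared error of exact counting with a perfect top-$k$ oracle, within a factor $1+\varepsilon$, on every stream. This removes the logarithmic factor from the leading term of $\ell_2/\ell_2$ sparse recovery.

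- We prove that both guarantees are tight for counter algorithms when $B\ge\log^2N$. The lower bound for the first holds separately for every frequency vector and every element.

**Paper outline.** Sections 2 and 3 give definitions and earlier results. Section 4 treats SpaceR. Section 5 presents LeaseCount, Section 6 compares it with the oracle, and Section 7 gives the lower bounds. Section 8 lists what remains open. All proofs are in the appendices.

## 2 Preliminaries

**Streams.** A stream is a sequence of $N$ elements of $[n]$, and $f_i$ counts the occurrences of $i$. We write $f^{(t)}$ for the frequencies after $t$ arrivals and $\hat f$ for the estimates. Our algorithm is given an upper bound $\bar N=2^\lambda\ge N$ with integer $\lambda\ge4$. In informal statements we take $\lambda=O(\log N)$. A word holds an element or $O(\lambda)$ bits.

A stream is fixed in advance unless we call it *adaptive* [3]. In that case an adversary chooses each element after seeing all earlier estimates.

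**The noise level.** Let $\Phi_f(\Delta)=\sum_i\min(1,f_i^2/\Delta^2)$. This function is continuous and nonincreasing in $\Delta$, and nondecreasing in each $f_i$. If $f$ has at most $B$ nonzero entries, then $\Delta_B(f)=0$. Otherwise $\Delta_B(f)>1$.

Let $f_{-k}$ be $f$ with its $k$ largest entries set to zero. Since $\Phi_f(\Delta)\le k+\|f_{-k}\|_2^2/\Delta^2$,

$$\Delta_B(f)\le\frac{\|f_{-k}\|_2}{\sqrt{B-k}}\qquad(0\le k<B).\tag{1}$$

**Counter algorithms.** We use a model in the spirit of [10]. A *counter algorithm with $S$ slots* stores at most one element in each slot. When an element arrives, the algorithm learns only which slots hold it. It may then clear slots, write the arriving element into a slot, and update its auxiliary memory. A query likewise reveals only which slots hold the queried element. Our lower bounds allow unlimited auxiliary memory and randomness. Our upper bounds count all memory.

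**SpaceR.** SpaceR [18] has $B$ slots, initially empty and with counters zero. If the arriving element is stored, its counter is incremented. Otherwise, with probability $p$, the element takes over a slot with minimum counter and increments that counter. Unstored elements have estimate zero. SpaceSaving is the case $p=1$. For finding $k$ heavy hitters, [18] proposes $p=1/k$ and $B=\Theta(k)$.

**The oracle benchmark.** The *weighted error* [12] is $\frac1N\sum_if_i|\hat f_i-f_i|$. The *Trivial Alternative* of [18] is told the $k$ most frequent elements, counts them exactly, and answers zero elsewhere. Its squared error is $\|f_{-k}\|_2^2$ and its weighted error is $\|f_{-k}\|_2^2/N$. For Zipfian frequencies $f_i=A/i$ and $k\le n/2$, the latter is $\Theta(N/(k\log^2n))$.

## 3 Related work

Misra–Gries and SpaceSaving satisfy an $\ell_1$ tail bound, which is optimal for deterministic counter algorithms [5]. Random admission appears in Sample and Hold [11] and Sticky Sampling [14]. Ben Basat et al. [2] added it to SpaceSaving and analyzed it on i.i.d. Zipfian inputs.

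**Sampling beyond $\ell_1$.** Pick-and-drop sampling [8] and its multi-round successor [7] find $\ell_q$ heavy hitters by following sampled elements while they keep recurring. These methods stop at $q=3$, and Braverman et al. [6] describe why pick-and-drop fails for $\ell_2$.

The closest work to ours is by Jayaram, Woodruff and Zhou [13], whose goal is to minimize memory writes. They obtain error $\varepsilon\|f\|_2$ by sampling and holding, comparing only counters of similar age. Their space bound is $\varepsilon^{-12}\,\mathrm{polylog}(nN)$.

**Hash-based algorithms.** BPTree [6] finds $\ell_2$ heavy hitters of a fixed stream in $O(\varepsilon^{-2}\log(1/\varepsilon))$ words. For adaptive streams, Ben-Eliezer et al. [3] use $\tilde O(\varepsilon^{-3}\log n)$ bits. Woodruff and Zhou [19] use $\tilde O(\varepsilon^{-2}\log n)$ bits, which matches BPTree up to polylogarithmic factors. For $\varepsilon\le1/\log N$, we match it up to a constant.

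For $(1+\varepsilon)$-approximate $\ell_2/\ell_2$ recovery of real vectors, linear sketches need $\Theta((k/\varepsilon)\log(n/k))$ measurements unless $\varepsilon$ is very small [17]. In insertion-only streams, an approach through BPTree still pays a factor $\log(k/\varepsilon)$.

*Table 1: Space for additive error, or heavy-hitter threshold, $\varepsilon\|f\|_2$ with constant success probability.*

| Algorithm | Words | Scope | Method | Adaptive guarantee |
|---|---|---|---|---|
| CountSketch [9] | $O(\varepsilon^{-2})$ | one element | hashing | – |
| CountSketch [9] | $O(\varepsilon^{-2}\log n)$ | all elements | hashing | – |
| BPTree [6] | $O(\varepsilon^{-2}\log\frac1\varepsilon)$ | all elements | hashing | – |
| Woodruff–Zhou [19] | $\varepsilon^{-2}\,\mathrm{polylog}(\frac{\log n}\varepsilon)$ | all elements | hashing | yes |
| Jayaram et al. [13] | $\varepsilon^{-12}\,\mathrm{polylog}(nN)$ | all elements | sampling | – |
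| Theorem 5.1(a) | $O(\varepsilon^{-2}+\log^2N)$ | one element | counters | – |
| Theorem 5.1(b) | $O(\varepsilon^{-2}\log\frac1\varepsilon+\log^2N)$ | all elements | counters | yes |

**Borrowed ideas.** Our clock plays the role of the global decrement in [14, 16]. Lemma B.1 is a rising-sun argument, of a kind also used in [8]. Testing a sample at successively larger counts is related to the rounds of [7]. That fresh sampling coins resist adaptive adversaries was shown in [4]. Our new ingredient is a way to drive evictions so that a stored sample has no influence until one of its coins is used.

## 4 SpaceR in worst-case order

The accuracy observed for SpaceR depends on the order of the stream.

**Theorem 4.1.**

*(a) Let $f_i=\lceil n/i\rceil$, $p=1/k$ and $k\le B=O(k)$, where $k\le n^{1/3}$ is sufficiently large. In some order, the expected weighted error of SpaceR is $\Omega\big(N/(\sqrt B\log^2n)\big)$.*

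*(b) For every $B\ge2$ and every $C$, there is a vector $f$ with the following property. For every $p$, some order makes SpaceR satisfy $\mathbb E|\hat f_1-f_1|>C\|f_{-1}\|_2$.*

The proof is in Appendix A. Part (a) uses the synthetic frequencies of [18]. SpaceSaving always has error at most $N/B$, so the coin makes the worst case worse once $B\gg\log^4n$.

The bad order fills all but one slot with moderately large counters. Each newly admitted element then evicts the previous one, and a heavy hitter seldom stays long enough to be seen twice. This suggests that admitting a sample should not be what triggers an eviction.

## 5 LeaseCount

**The full process.** We first describe a process that uses too much memory. It keeps a table $T$ of counted elements. An element's estimate is its counter in $T$, or zero if it is absent. The process runs in *phases*, with *unit* $u=1,2,4,\dots$

Every occurrence of an element outside $T$ starts a *trial*, which counts that element from then on. On reaching a power of two $c<u$, the trial receives a *lease* $[W,W+2c)$, where $W$ is a global clock. It must double its count before the lease expires. A trial that reaches $u$ earns its element a chance of admission to $T$.

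A few random leases are *marked*, and their deadlines are kept in a multiset $G$ of *markers*. The clock advances just enough to keep $G$ small.

**Algorithm 1.** The parameters are an integer $B\ge1$ and a real $\kappa\ge1$. Put

$$b=\lceil50(\kappa B/\lambda+\lambda)\rceil,\qquad p=\min(1,\kappa/u),\qquad \rho=p/\lambda,$$

where $p$ and $\rho$ always refer to the current unit.

```
u ← 1;  W ← 0;  T, G and the set of trials are empty
for each arriving element x:
 1  if x ∈ T: increment its counter and go to the next arrival
 2  create a trial of x with count 0; increment the count of every trial of x
 3  for each trial of x whose count c < u is a power of two:
        set its deadline d ← W + 2c
        with probability ρ, insert d into G                 (marker coin)
 4  if a trial of x has count u:
        delete that trial
        with probability p, put x into T with counter u
            and delete all trials of x                      (admission coin)
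 5  while |G| > b: remove a smallest marker from G and set W to its value
 6  delete every trial with d ≤ W
 7  while W ≥ u or |T| > B:                                 (new phase)
        u ← 2u;  W ← 0;  delete all trials and markers
        delete from T every element whose counter is less than u
```

**The algorithm.** A trial uses at most $\log_2u$ marker coins and one admission coin. It affects the rest of the state only when one of them shows heads. LeaseCount therefore runs Algorithm 1 with the following storage rule.

> Toss all coins of a trial when it is created. Store the trial only while one of its unused coins shows heads.

This rule does not change the estimates. LeaseCount aborts, and answers zero from then on, if $u>\bar N$ or if more than $16b\lambda$ trials remain stored after an update. It is a counter algorithm, and it needs no information about $f$ beyond $\bar N$.

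**Theorem 5.1.** *LeaseCount uses $O(\kappa B+\lambda^2)$ words, and $0\le\hat f_x\le f_x$ always holds.*

*(a) Let $\kappa=1$. For every fixed stream and every element $x$,*

$$\mathbb E\big[(f_x-\hat f_x)^2\big]\le400\,\Delta_B(f)^2 .$$

*(b) Let $0<\delta<1$ and $\kappa=\ln\big(1+(B+1)(\lambda+1)/\delta\big)$. The space is then $O(B\log(2B/\delta)+\lambda^2)$ words. For every adaptive stream, with probability at least $1-\delta-\bar N^{-4}$,*

$$f^{(t)}_x-\hat f^{(t)}_x\le16\,\Delta_B(f^{(t)})\qquad\text{for all }t\text{ and all }x.$$

The proof is in Appendix B. By (1), taking $B=k+\lceil256/\varepsilon^2\rceil$ in part (b) gives error at most $\varepsilon\|f^{(t)}_{-k}\|_2$. In particular, the table always contains every element whose frequency exceeds this threshold.

## 6 Matching the oracle

Since LeaseCount never overestimates, it does no worse than the answer zero on any element. Its excess error over the Trivial Alternative therefore comes from the top $k$ elements alone.

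**Corollary 6.1.** *Let $\kappa=1$, $k\ge1$ and $0<\varepsilon\le1$. The following hold in every fixed order.*

*(a) For every $f$, the choice $B=k+\lceil400k/\varepsilon\rceil$ gives a $B$-sparse vector $\hat f$ with*

$$\mathbb E\|\hat f-f\|_2^2\le(1+\varepsilon)\|f_{-k}\|_2^2 .$$

*(b) Let $f_i=A/i^\alpha$ for a fixed $0\le\alpha<1$, and let $k\le n/2$. With $B=O(k/\varepsilon^2)$, the expected weighted error is at most $1+\varepsilon$ times that of the Trivial Alternative.*

*(c) Let $f_i=A/i$ and $B\ge2$. The expected weighted error is $O\big(N\log B/(B\log^2n)\big)$.*

The proof is in Appendix C. Part (a) is $\ell_2/\ell_2$ sparse recovery in $O(k/\varepsilon+\log^2N)$ words. Part (b) covers the lower skews that [18] leaves open. Part (c) recovers their bound for CountSketch++ when $B\ge\log^2N$, without a threshold tuned to the distribution.

## 7 Optimality among counter algorithms

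The noise level is a barrier on every input, even for an algorithm designed with that input in mind.

**Theorem 7.1.** *Fix a counter algorithm with $S$ slots, a frequency vector $f$ and an element $x$. Let $D=\min(f_x,\Delta_{150S}(f))$, and suppose $D\ge2$.*

*(a) If the algorithm never overestimates on any stream, then some order of $f$ gives $\Pr[f_x-\hat f_x\ge D/4]\ge1/2$.*

*(b) Without that assumption, the expected error on $x$ is at least $D/16$ on some stream whose frequency vector is either $f$ or is obtained from $f$ by splitting $x$ into two elements.*

Theorems 5.1(a) and 7.1 answer the question of Section 1. For $B\ge\log^2N$, the best error on $x$ without overestimation is $\min(f_x,\Delta_B(f))$, up to constant factors in error and space, whenever this quantity is at least two.

Being accurate on all elements at once costs a logarithmic factor, so Theorem 5.1(b) is tight as well.

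**Theorem 7.2.** *Let $B\ge2$. Suppose a counter algorithm achieves $\|\hat f-f\|_\infty\le\|f\|_2/(4\sqrt B)$ with probability at least $1/2$ on every fixed stream of length $B^5$. Then it has at least $\frac16B\ln B$ slots.*

Both proofs are in Appendix D. The second shows that, on its hard streams, merely ending with all of the top $B$ elements in memory takes $\Omega(B\log B)$ slots. These streams are not Zipfian. By Corollary 6.1(a), $O(B)$ slots nevertheless match the squared error of the top-$B$ oracle on them, within any fixed factor above one. For counter algorithms, building the oracle can thus be strictly more expensive than matching its accuracy.

## 8 Conclusion

Coin tosses take counter algorithms from the $\ell_1$ guarantee of SpaceSaving to the $\ell_2$ guarantee of CountSketch, and no further. The resulting algorithm still names its heavy hitters, certifies its counts, and withstands adaptive inputs.

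We do not know whether counter algorithms need the additive $\log^2N$ term. In particular, we leave open whether a constant number of slots can find an $\ell_2$ heavy hitter. Our results are theoretical: we have not optimized the constants or run experiments.

## Appendix A: Bad orders for SpaceR

**Lemma A.1.** *Suppose SpaceR has one empty slot and $B-1$ counters of value at least $\gamma>0$, and that $x$ has not occurred. Let $s$ be a positive integer with $p\le1/s^2$, and suppose $\ell=\lfloor\gamma s/6\rfloor\le f_x$. Continue the stream with $\ell$ rounds, each consisting of $x$ followed by $s$ elements never seen before. Then send the remaining copies of $x$, followed by any other elements. With probability at least $1/2$, the final estimate satisfies $f_x-\hat f_x\ge\ell-\gamma$.*

**Proof.** Run the $\ell$ rounds on a single slot, and attach a coin of bias $p$ to every position. The expected number of admissions is at most $p\ell(s+1)\le2\ell/s$.

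Any other increment requires $x$ to be stored when it arrives. For this, an earlier copy of $x$ must have heads, and all new elements since then must have tails. The probability of that is at most

$$\sum_{j\ge1}p(1-p)^{js}\le\frac1s\sum_{i\ge1}p(1-p)^i\le\frac1s .$$

The final counter therefore has expectation at most $3\ell/s\le\gamma/2$. With probability at least $1/2$ it is below $\gamma$.

In that case, the initially empty slot of the real run is the unique minimum throughout the rounds, so it behaves like the single slot. The remaining copies of $x$ raise it to at most $\gamma+f_x-\ell$. Later arrivals cannot increase the estimate of $x$. ∎

**Proof of Theorem 4.1(a).** Put $\gamma=n/(2B)$. Send all copies of element 2, then all copies of element 3, and so on up to element $B$. Each of these has frequency at least $2\gamma$. Except with probability $Be^{-\lfloor\gamma\rfloor/k}\le1/2$, each is admitted among its first $\lfloor\gamma\rfloor$ copies. This leaves one empty slot and $B-1$ counters of value at least $\gamma$.

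Apply Lemma A.1 with $x=1$ and $s=\lfloor\sqrt k\rfloor$. It needs $\ell s\le n/12$ new elements, which are available. The expected error on element 1 is $\Omega(n/\sqrt k)$. Its weight is $n/N$, and $N=\Theta(n\log n)$. ∎

**Proof of Theorem 4.1(b).** Let $t$ be a large even integer. Take $f_1=t^6$, together with $t^2$ medium elements of frequency $t^3$ and $t^9$ singletons. Then $\|f_{-1}\|_2\le2t^{9/2}$. We force expected error $\Omega(t^5)$ on element 1, with constants depending only on $B$.

**Case 1: $p<t^{-5}$.** Send element 1 first. With probability at least $1/4$, its first $t^5$ copies are skipped. If it is admitted afterwards, it inherits the counter zero.

**Case 2: $p\ge t^{-4}$.** Send the singletons first and element 1 last. With probability $1-o(1)$, at least $t^5/2$ singletons are admitted. Each increments a minimum counter, so all counters reach $\lfloor t^5/(2B)\rfloor$. With probability $1-o(1)$, element 1 is admitted among its first $t^{9/2}$ copies. It is then overestimated by $\Omega(t^5)$.

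**Case 3: $t^{-5}\le p<t^{-4}$.** Begin with $m=\lceil1/(pt^3)\rceil\le t^2$ medium elements, sending the copies of each consecutively. They are admitted independently, each with probability $(1+o(1))/m$. So exactly $B-1$ are admitted with probability tending to $1/(e(B-1)!)$.

Given that an element is admitted, this happens in the first half of its copies with probability at least $1/2$. Hence, with probability $\Omega(1)$, Lemma A.1 applies with $\gamma=t^3/2$ and $s=t^2$. It uses at most $t^7$ singletons and gives error $\Omega(t^5)$. ∎

## Appendix B: Analysis of LeaseCount

**Proof intuition.** The clock advances by less than $u$ during a phase, and this can spoil fewer than $u$ trials of any one element. An element is therefore admitted after about $u$ occurrences. Until then it creates about $\min(f_i,u)$ trials, each with leases of total length $O(\min(f_i,u))$. This product is the source of the $\ell_2$ norm. Finally, the markers form a sample of the leases, so bounding the markers also bounds the trials.

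We analyze the full process for units $u\le\bar N$, allowing an adaptive stream throughout. We reveal each coin only when line 3 or line 4 uses it. The estimates, and hence the adversary's choices, depend on no unrevealed coin. Given the history, the unrevealed coins are therefore independent and have their original biases.

Every counter in $T$ is at least $u$ and counts actual occurrences of its element. No element leaves $T$ within a phase. We will use the following Chernoff bound:

$$\Pr\big[\mathrm{Bin}(\lceil4K/q\rceil,q)\le K\big]\le e^{-K}.\tag{2}$$

For the phase with unit $u$, let $X_{x,u}$ count the occurrences of $x$ that have arrived while $x\notin T$. Let $Y_{x,u}$ count the admission coins used for $x$.

**Lemma B.1.** *At all times, $X_{x,u}\le Y_{x,u}+2u$.*

**Proof.** Write $X=X_{x,u}$, and let $w_j$ be the clock when the $j$-th of these occurrences arrives. Then $0\le w_1\le\dots\le w_X<u$. Call $j$ *bad* if $w_i-w_j>i-j$ for some $i$ with $j<i\le X$, and *good* otherwise.

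Take the first bad index $j$ and a witness $i$, and cover the indices $j,\dots,i-1$. Repeat from the first bad index that is at least $i$. Each interval covers fewer indices than the clock gains from $j$ to $i$, and these gains sum to less than $u$. So fewer than $u$ indices are bad.

Now let $j\le X-u+1$ be good, and consider the trial created at occurrence $j$. No admission of $x$ deletes it before occurrence $X$. If it reaches a power of two $c<u$, its deadline becomes at least $w_j+2c$. Its count doubles at occurrence $j+2c-1\le X$, and until then the clock is at most $w_j+2c-1$. By induction it reaches count $u$ and uses an admission coin. Hence $Y_{x,u}\ge(X-u+1)-u$. ∎

**Lemma B.2.** *Except with probability $2(\lambda+1)e^{-5\lambda}$, no phase with unit $u$ ends at a time $t$ with $\Phi_{f^{(t)}}(u)\le B$.*

**Proof.** Fix one of the $\lambda+1$ possible units. We exclude two events, each of probability at most $e^{-5\lambda}$.

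First, put $K=B+5\lambda$. By (2), we may assume that as long as at most $B$ admission coins of the phase have shown heads, their total number $Y=\sum_xY_{x,u}$ is at most $4K/p$.

Second, let $L$ be the total length of the leases issued so far in the phase, divided by $u$. Let $Z$ be the same quantity for the marked leases. Each lease has normalized length $a\in(0,1]$, and $1+\rho(e^a-1)\le e^{2\rho a}$. So $e^{Z-2\rho L}$ is a nonnegative supermartingale that starts at one. By the maximal inequality, we may assume that $Z<2\rho L+5\lambda$ throughout the phase.

Suppose the phase ends when the frequency vector $f$ satisfies $\Phi_f(u)\le B$. At most $B$ elements have $f_i\ge u$, so $|T|\le B$. The phase must therefore have ended because $W\ge u$.

Consider any integer $w\in[0,u)$. The clock first exceeded $w$ when $G$ held more than $b$ markers, all larger than $w$. Their leases were issued at clock values at most $w$, so they all contain $w$. Summing over $w$ gives $Z>b$.

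On the other hand, the leases of one trial of element $i$ have total length at most $4\min(f_i,u)$. Element $i$ has created $X_{i,u}\le f_i$ trials. Applying Lemma B.1 to the elements with $f_i\ge u$ gives

$$uL\le4\sum_{f_i<u}f_i^2+4u\sum_{f_i\ge u}(2u+Y_{i,u})\le8u^2B+4uY .$$

Since $pu\le\kappa$ and $pY\le4K$,

$$\rho L\le\frac{8\kappa B+16K}{\lambda}\le\frac{24\kappa B}\lambda+80 .$$

Thus $Z<48\kappa B/\lambda+160+5\lambda\le b$, where we used $\lambda\ge4$. This is a contradiction. ∎

**Lemma B.3.** *Except with probability $3\bar Ne^{-b}$, after every update at most $16b\lambda$ live trials have an unused coin showing heads.*

**Proof.** Fix a unit $u$ and an integer $w\in[0,u)$. Whether a lease contains $w$ is determined before its marker coin is revealed. By (2), the probability that the phase issues $\lceil4b/\rho\rceil$ leases containing $w$, with at most $b$ marked among the first $\lceil4b/\rho\rceil$, is at most $e^{-b}$. Exclude this event for each of the fewer than $2\bar N$ pairs $(u,w)$.

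Suppose the clock equals $w$ after an update. Every live trial has a lease containing $w$. Every marked lease containing $w$ still has its marker in $G$, because removing it would have moved the clock past $w$. So at most $b$ leases containing $w$ are marked, and there are at most $4b/\rho$ live trials.

Now condition on any history up to a fixed time that leaves at most $4b/\rho$ live trials. Independently, each has an unused coin showing heads with probability at most $p+\lambda\rho=2p$. The expected number of such trials is at most $8b\lambda$. By a Chernoff bound, their number exceeds $16b\lambda$ with probability at most $e^{-b}$. A union bound over at most $\bar N$ times completes the proof. ∎

**Proof of Theorem 5.1.** A stored trial takes $O(1)$ words, including its coins. The abort rule therefore limits the space to $O(B+b\lambda)=O(\kappa B+\lambda^2)$. We have already noted that counters never overestimate.

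Let $\mathcal E$ be the event that the conclusions of Lemmas B.2 and B.3 hold. It fails with probability at most $2(\lambda+1)e^{-5\lambda}+3\bar Ne^{-b}\le\bar N^{-4}$. Since $\Phi_f(\bar N)\le1$, the phase with unit $\bar N$ does not end on $\mathcal E$. So on $\mathcal E$, LeaseCount never aborts and agrees with the full process.

Consider any time, with frequency vector $f$, current unit $U$, and $\Delta=\Delta_B(f)$. If at most $B$ distinct elements have appeared, the algorithm is still in its first phase and is exact with certainty. Assume otherwise, so that $\Delta>1$. On $\mathcal E$, either $U=1$, or Lemma B.2 and monotonicity give $\Phi_f(U/2)>B$. In both cases $U<2\Delta$.

An occurrence of $x$ can be missing from its estimate for two reasons. Either it arrived while $x\notin T$, or it was in a counter deleted at the start of a phase. A counter deleted at the start of phase $u$ is smaller than $u$. Summing over powers of two and using Lemma B.1, we get on $\mathcal E$

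$$f_x-\hat f_x\le\sum_{u\le U}(X_{x,u}+u)\le6U+\sum_{u\le U}Y_{x,u}.\tag{3}$$

**Part (a).** Here $p=1/u$. Within a phase, no admission coin is used for $x$ after the first one that shows heads. So $Y_{x,u}$ is dominated by a geometric variable of mean $u$, and $\mathbb EY_{x,u}^2\le2u^2$.

The stream is fixed, so $\Delta$ is not random. Outside $\mathcal E$ the error is at most $\bar N$. By (3) and Minkowski's inequality,

$$\sqrt{\mathbb E(f_x-\hat f_x)^2}\le12\Delta+\sum_{u<2\Delta}\sqrt2\,u+\bar N\cdot\bar N^{-2}\le(13+4\sqrt2)\Delta\le20\Delta .$$

**Part (b).** We show that, except with probability $\delta$, we have $Y_{x,u}\le u$ for all $x$ and $u$. This is immediate when $p=1$, so fix a unit with $p=\kappa/u<1$.

Let $R_m$ be the expected number of elements that use at least $m$ admission coins in this phase. Another coin is used only after tails, so $R_{m+1}\le(1-p)R_m$. The expected number of heads is $p\sum_mR_m$, and a phase has at most $B+1$ admissions. Therefore

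$$B+1\ge p\sum_{m=1}^uR_m\ge R_{u+1}\,p\sum_{j=1}^u(1-p)^{-j}=R_{u+1}\big((1-p)^{-u}-1\big)\ge R_{u+1}(e^\kappa-1).$$

Thus $R_{u+1}\le\delta/(\lambda+1)$. Markov's inequality and a union bound over the units prove the claim. Inequality (3) then bounds every error at every time by $8U\le16\Delta$.

The stated space bound follows from $B\log\lambda\le B\log B+\lambda\log\lambda$. ∎

## Appendix C: Comparison with the oracle

**Proof of Corollary 6.1.** Order the frequencies so that $f_1\ge f_2\ge\cdots$. The error on element $i$ is always at most $f_i$.

**Part (a).** Apply Theorem 5.1(a) and (1) to the top $k$ elements. This gives

$$\mathbb E\|\hat f-f\|_2^2\le\Big(1+\frac{400k}{B-k}\Big)\|f_{-k}\|_2^2 .$$

**Part (b).** We have $\sum_{i\le k}f_i\le Ak^{1-\alpha}/(1-\alpha)$. The ranks $k+1,\dots,2k$ show that $\|f_{-k}\|_2\ge Ak^{1/2-\alpha}/2$. Hence the expected weighted error is at most

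$$\frac1N\Big(\|f_{-k}\|_2^2+20\Delta_B(f)\sum_{i\le k}f_i\Big)\le\Big(1+\frac{40}{1-\alpha}\sqrt{\frac k{B-k}}\Big)\frac{\|f_{-k}\|_2^2}N .$$

**Part (c).** Inequality (1) with $k=\lfloor B/2\rfloor$ gives $\Delta_B(f)=O(A/B)$. The top $B$ elements contribute $O(A^2\log B/(BN))$, and the others contribute $O(A^2/(BN))$. Finally, $A=\Theta(N/\log n)$. ∎

## Appendix D: Lower bounds

### D.1 A lower bound for every frequency vector

**Proof intuition.** We interleave many threads, each of which repeats one element for a while and then switches to another. One thread is replaced by copies of $x$. To tell a thread from this one, the algorithm must keep an element in a slot until the switch. When the noise level is high, it cannot afford to do so for all threads.

**Proof of Theorem 7.1.** Let $\Delta$ be the power of two with $D/2<\Delta\le D$. Then $2\le\Delta\le f_x$ and $\Phi_f(\Delta)\ge150S$.

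**Groups.** For $h=1,2,4,\dots,\Delta$, let $n_h$ count the elements $i\ne x$ with $h\le\min(f_i,\Delta)<2h$. Form from them $\lfloor n_hh/(2\Delta)\rfloor$ disjoint groups of $2\Delta/h$ elements. Number all the groups $1,\dots,M$, and let $h_j$ be the value of $h$ for group $j$. Since $\sum_hn_hh^2\ge(\Phi_f(\Delta)-1)\Delta^2/4$,

$$\sum_jh_j\ge\sum_h\Big(\frac{n_hh^2}{2\Delta}-h\Big)\ge\frac{(\Phi_f(\Delta)-1)\Delta}8-2\Delta\ge16S\Delta.\tag{4}$$

**Threads.** Group $j$ yields a *thread* of $\Delta$ entries. Its *step* $r$, for $1\le r<\Delta$, leads from entry $r$ to entry $r+1$. Choose an independent uniform offset $\theta_j$ modulo $h_j$, and call step $r$ a *break* if $r\equiv\theta_j\pmod{h_j}$. The thread moves to an unused element of its group at each break, and otherwise repeats its current element. It uses at most $\Delta/h_j+1\le2\Delta/h_j$ elements, each at most $h_j$ times.

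The stream $\sigma_0$ has $\Delta$ rounds, and round $r$ lists the $r$-th entries of threads $1,\dots,M$ in order. The stream $\sigma_j$ is the same, except that thread $j$ consists of $\Delta$ copies of $x$.

Call step $r$ of a thread *watched* if the element of entry $r$ is in a slot when entry $r+1$ arrives. That element must then occupy a slot after each of the $M$ arrivals starting with entry $r$. There are $M\Delta$ arrivals and $S$ slots, so at most $S\Delta$ steps are watched in a run on $\sigma_0$.

**Comparing the runs.** Let $V_j$ be the number of watched steps of thread $j$ in the run on $\sigma_j$. Fix the algorithm's coins and all offsets except $\theta_j$. This determines those steps, say $r_1<\dots<r_{V_j}$.

Suppose $V_j\ge1$, and put $m=\min(V_j,\lceil h_j/2\rceil)$. Since $V_j\le\Delta$ and $h_j\le\Delta$, we have $m\ge V_jh_j/(2\Delta)$. With probability at least $1-(m-1)/h_j\ge1/2$, none of $r_1,\dots,r_{m-1}$ is a break.

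In that case the algorithm receives the same information on $\sigma_0$ and $\sigma_j$ until entry $r_m+1$ of thread $j$ arrives. Indeed, by induction, the slots holding $x$ in the second run are exactly those holding an element of group $j$ in the first, and that element is the thread's latest entry. At an unwatched step these slots do not exist, so neither run reports a match. At a watched step that is not a break, both runs report the same slots.

So at least $m$ steps of thread $j$ are watched on $\sigma_0$. Taking expectations and summing over $j$,

$$\sum_j\frac{h_j\,\mathbb EV_j}{4\Delta}\le S\Delta .$$

By (4), some $j$ has $\mathbb EV_j\le\Delta/4$. Among the $\Delta/2$ steps $r$ with $\Delta/2\le r<\Delta$, one is therefore watched on $\sigma_j$ with probability at most $1/2$. Fix the offsets so that this remains true.

**The error.** Append the missing occurrences to $\sigma_j$ to obtain an order $\sigma$ of $f$. Let $\sigma'$ be $\sigma$ with the first $r$ copies of $x$ replaced by one new element. Whenever step $r$ is unwatched, the algorithm receives the same information on both streams and returns the same estimate for $x$. The true frequencies are $f_x$ and $f_x-r$, and $r\ge D/4$.

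If the algorithm never overestimates, this common estimate is at most $f_x-r$, which proves (a). In general, the expected errors on the two streams sum to at least $r/2\ge D/8$, which proves (b). ∎

### D.2 The cost of finding all heavy hitters

**Proof of Theorem 7.2.** Put $F=B^2$. We may assume that the number of slots satisfies $S\le F-1$, since otherwise we are done.

The stream has $F$ rounds of $BF$ positions each. In every round, $B$ fixed *heavy* elements occur once each, in uniformly random distinct positions chosen independently across rounds. All other positions hold elements that occur only once in the stream. Then $\|f\|_2^2\le2BF^2$, so the permitted error is at most $\sqrt2F/4<(F-1)/2$.

For fixed coins, all unstored elements receive the same estimate, and some singleton is unstored. The algorithm can therefore succeed only if it stores every heavy element at the end.

Call a heavy element *found* once it has been in a slot at the end of a round. Consider a round that begins with $U\ge1$ unfound heavy elements. Condition on the algorithm's coins, on all earlier rounds, and on the positions of the found elements in this round.

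Each of the remaining positions, of which there are at least $B(F-1)$, holds an element that is unstored when it arrives. The conditioning therefore determines the algorithm's actions. In particular, it determines the at most $S$ remaining positions whose elements are stored at the end of the round.

The unfound heavy elements are placed uniformly among the remaining positions. Put $\pi=S/(B(F-1))\le1/B$. Each of them is found in this round with probability at most $\pi$, and each pair with probability at most $\pi^2$. So the number $J$ found in this round satisfies

$$\mathbb EJ^2\le U\pi+U^2\pi^2\le2U\pi .$$

For every integer $0\le J\le U$,

$$\ln\frac{U+1}{U+1-J}\le\frac J{U+1-J}\le\frac{J^2}U .$$

Thus the potential $\ln(U+1)$ falls by at most $2\pi$ per round in expectation. It starts at $\ln(B+1)$ and reaches zero with probability at least $1/2$. Therefore

$$\tfrac12\ln(B+1)\le2\pi F\le\frac{8S}{3B},$$

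which gives $S\ge\frac3{16}B\ln(B+1)\ge\frac16B\ln B$. ∎
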